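\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Std}{Std}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\MaxCut}{MaxCut}

\title{A Matching Tie Can Be a Time Shift:\\
A Short Proof of the Ising Compiler Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turn-level rewards for tool use are often obtained by matching predicted calls to reference calls
and standardizing the returns within a group. Zhang, Hafez and Alanwar showed that ties in these
matchings can encode the Ising energy of any graph, which makes it coNP-hard to certify a gradient
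bound over all optimal matchings. We give a simpler proof of their full theorem. In our instances,
breaking a tie the other way only moves the reward sequence one turn earlier, and the fixed pulse
$(9,-19,10)$ converts that shift into a spin. This removes the discount inversion, the compensation
turn, the large matching offset and the pair-specific parameter keys of the original proof. For a
graph with $m$ vertices, calls have $98$ keys instead of $O(m^6)$, and the gap between adjacent cut
sizes improves from $\Omega(m^{-14})$ to $\Omega(m^{-3/2})$.
\end{abstract}

\section{Introduction}
Moving rewards by one turn can reverse the sign of a return. Consider the sequences
\[
(0,\,9,\,-19,\,10)\qquad\text{and}\qquad(9,\,-19,\,10,\,0)
\]
at discount $9/10$. Both have sum zero, so adding either to a trajectory leaves its total unchanged.
Both have discounted sum zero, so no earlier return changes. At the third turn, however, the first
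has return $-10$ and the second has return $+10$. The shift is a spin that can be read at one turn,
independently of how many copies of the pulse come later.

\citet[Theorem~2]{zhang2026} proved that tied tool-call matchings, followed by group standardization,
can make a policy-gradient coordinate equal to an antiferromagnetic Ising energy. This is the main
technical result of their paper, and theirs is the only proof we know. Its core is a short variance
calculation. Most of the work lies in producing actual calls that have the required returns, equal
totals and exactly two optimal matchings, and then in bounding the numbers this creates.

We keep the variance calculation and replace the construction:
\begin{itemize}
\item One lemma builds the calls and finds their optimal matchings. Weights belong to the reference
calls, so the two optima pay the same rewards one turn apart.
\item One pulse supplies the spins, equalizes the totals and separates the edges. No reward value
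depends on the graph, so there are no growing scales to track.
\end{itemize}
Every clause of the original theorem is retained. The only external result used is the
NP-completeness of unweighted MAX-CUT.

\section{Tool-Call Groups and Compiled Gradients}
\label{sec:model}
We use the model of \citet[Sec.~3.2 and App.~A.7]{zhang2026}, which describes the MatchTIR reward
pipeline \citep{qu2026}.

\paragraph{Calls and exact optima.}
A \emph{literal call} is a tool name with a dictionary of parameters. If two calls have the same name
and the same $L$ keys, and their values agree on $c$ keys, their similarity is
\begin{equation}
\frac{2+c}{L+2}.
\label{eq:sim}
\end{equation}
No other case of the similarity rule will occur. A \emph{group} has $n$ trajectories, each making one
call at every turn $t=0,\dots,T-1$. An \emph{assignment} is a partial one-to-one matching of a
trajectory's calls to a list of reference calls. The assignments of largest total similarity are the
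trajectory's \emph{exact optima}, and they form its \emph{fiber}. The trajectory is
\emph{deterministic} if it has one exact optimum and \emph{ambiguous} otherwise.

A \emph{completion} chooses an exact optimum for every trajectory. The reward $r_{t,i}$ is then the
similarity between call $t$ of trajectory $i$ and its partner. All optima below match every call.

\paragraph{The compiler.}
The totals are $R_i=\sum_t r_{t,i}$ and the discounted returns are
$H_{t,i}=\sum_{u\ge t}\gamma^{u-t}r_{u,i}$. For $x\in\mathbb R^n$ with mean $\bar x$, put
\[
\Std_\epsilon(x)=\frac{x-\bar x\mathbf 1}{s(x)+\epsilon},
\qquad s(x)^2=\frac1{n-1}\sum_i(x_i-\bar x)^2 .
\]
The compiled credit and the compiled gradient coordinate are
\begin{equation}
N_{t,i}=\tfrac12\Std_\epsilon(H_t)_i+\tfrac12\Std_\epsilon(R)_i,
\qquad g=\sum_{t,i}\sigma_{t,i}N_{t,i}.
\label{eq:compiler}
\end{equation}
The \emph{score} $\sigma_{t,i}$ is the derivative, at $\theta=0$, of the log probability of the
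realized action with respect to one shared parameter $\theta$. Any scores can be realized. In a
two-action softmax with features $\sigma$ for the realized action and $-\sigma$ for the other, the
log probability is $\theta\sigma-\log(2\cosh\theta\sigma)$, whose derivative at zero is $\sigma$.

\begin{definition}[All-optima audit]
\label{def:audit}
Let $\mathcal K$ be the convex hull of the values of $g$ over all completions, and call
$\lambda=\min\mathcal K$ the lower support. An audit instance is a group with rational scores, a
rational threshold $\tau$ and a rational margin $\eta>0$, with the promise
$|\lambda-\tau|\ge\eta$. The \emph{lower-support problem} asks whether $\lambda<\tau$.
\emph{Universal threshold certification} asks whether $g\ge\tau$ for every completion.
\end{definition}
The two questions are complementary. An estimate of $\lambda$ with additive error below $\eta$
answers both.

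\section{Ties as Time Shifts: Construction and Complexity}
\subsection{One Pulse Gives the Ising Compiler}
The following is Theorem~2 of \citet{zhang2026}, with their gap $\Omega(m^{-14})$ replaced by the
larger gap in (e).

\begin{theorem}[Ising compiler]
\label{thm:main}
Let $\gamma=9/10$ and fix a rational $\epsilon>0$. From any nonempty unweighted graph $G=(V,E)$ on
$m$ vertices, one can build in polynomial time a group of $m+2$ trajectories of literal calls with
these properties.
\begin{enumerate}
\item[(a)] Each vertex $i$ has a trajectory with exactly two exact optima, labeled $y_i=\pm1$.
\item[(b)] The total reward is the same for every trajectory and every exact optimum.
\item[(c)] The two other trajectories, the anchors, are deterministic, and only they have nonzero
scores.
\item[(d)] The compiled gradient coordinate is
\[
g_G(y)=C_G+J_G\sum_{\{i,j\}\in E}y_iy_j,\qquad J_G>0 .
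\]
\item[(e)] Its values at adjacent cut sizes differ by $2J_G\ge(2+10\epsilon)^{-2}(m+2)^{-3/2}$.
\end{enumerate}
On these groups, with an inverse-polynomial margin, the lower-support problem is NP-hard and universal
threshold certification is coNP-hard, under Karp reductions. In particular, it is NP-hard to
approximate the lower support to inverse-polynomial additive error.
\end{theorem}

\paragraph{Proof idea.}
Let each reference call have two equally good best partners, in cyclically consecutive turns. An
optimal assignment must give every reference a best partner, and there are two ways to do so. Their
reward sequences differ by a shift of one turn. Now give each edge a block of four turns, and put the
pulse in that block for its two endpoints and for two anchors whose shifts are fixed. At the block's
third turn, the returns are a common constant plus $\tfrac1{10}(y_i,y_j,1,-1,0,\dots,0)$. As Zhang
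et al.\ observed, this vector has larger variance when the edge is cut, which lowers the standardized
difference between the anchors. App.~A.1--A.2 give the complete proof, and Table~\ref{tab:compare}
compares it with the original.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{.19\textwidth}p{.41\textwidth}p{.33\textwidth}@{}}
\toprule
Requirement & \citet{zhang2026} & This proof\\
\midrule
Spin-valued returns & invert the discount recursion & one fixed pulse\\
Equal totals & solve for a compensation turn & the pulse sums to zero\\
Exactly two optima & offset of size $O(|E|^2)$ and a bound on all other permutations
 & each reference takes a best partner\\
Literal calls & $O(m^6)$ pair-specific keys & $98$ keys, one reference list\\
Anchors & separate diagonal construction & the same lemma\\
Gap & $\Omega(m^{-14})$, by tracking these scales & $\Omega(m^{-3/2})$, by one derivative\\
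Turns & $|E|+1$ & $4|E|$\\
Size in bits & $O(m^9\log m)$ & $O(m^3\log m)$\\
\bottomrule
\end{tabular}
\caption{How the two constructions meet the requirements of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\subsection{Other Discounts and Sign Certification}
Small changes to the construction give two further statements. Neither is needed for
Theorem~\ref{thm:main}.

\begin{proposition}[Two extensions]
\label{prop:ext}
\emph{(i)} Theorem~\ref{thm:main} holds for every fixed rational $\gamma\in[0,1]$.
\emph{(ii)} Deciding whether $0\in\mathcal K$ is NP-hard, and certifying that $g>0$ for every
completion is coNP-hard, even with an inverse-polynomial margin.
\end{proposition}
Part (i) includes undiscounted returns, where the original compensation formula would divide by
$1-\gamma=0$. Part (ii) concerns the test for a common-progress direction in
\citet[Proposition~1]{zhang2026}. The proofs are in App.~A.3.

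\section{Related Work}
The closest work is \citet{zhang2026}, to whom the theorem and the overall shape of the reduction are
due. The reward pipeline is that of \citet{qu2026}, which builds on group-relative standardization
\citep{shao2024}. Extremizing a sample statistic over uncertain data was known to be hard earlier:
\citet{ferson2002} proved NP-hardness for the largest variance of interval data, and
\citet{cerny2014} studied the corresponding problem for the $t$-ratio. There the uncertainty sets are
given as input. Here they must arise as the optimal matchings of actual calls, and that is the step we
simplify.

Both of our tools are applications of familiar devices. Bounding an assignment by the sum of its
column maxima is the usual starting point of the Hungarian method \citep{kuhn1955}. Canceling
geometric weights with the coefficients of a polynomial is a standard finite-difference trick. Our
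pulse lists the coefficients of $(1-x)(9-10x)$, whose roots are $1$ and $\gamma$.

\section{Limitations and Conclusion}
The instances are synthetic, and the result gives no information about typical training groups. It is
proved in exact arithmetic for the model of Section~\ref{sec:model}; we have not run the released
implementation. We use more turns than the original, although the instances are much smaller. The
transport-validity results and the empirical audits of \citet{zhang2026} are outside our scope.

The Ising structure needs little from the matching stage. Four reward values, one reference list and
a tie that shifts rewards by one turn are enough.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\theHequation}{A\arabic{equation}}

\paragraph{Scope and navigation.}
A.1 and A.2 prove Theorem~\ref{thm:main} from the definitions in Section~\ref{sec:model}. A.3 proves
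Proposition~\ref{prop:ext}. We use one cited fact \citep{garey1976}: given a simple unweighted graph
$G=(V,E)$ and an integer $1\le k\le|E|$, it is NP-complete to decide whether $\MaxCut(G)\ge k$. Here
$\MaxCut(G)=\max_y\cut(y)$, and $\cut(y)$ counts the edges $\{i,j\}$ with $y_i\ne y_j$.

\paragraph{Contribution attribution.}
From \citet{zhang2026} we take the use of one trajectory per vertex, the identity and cyclic shift as
its two optima, the two anchors with their softmax scores, the vector $(y_i,y_j,1,-1,0,\dots,0)$ with
its variance, and the rounded midpoint threshold. All are rederived here. The new steps are
Lemma~\ref{lem:shift}, which makes the two optima pay shifted copies of one sequence, and the pulse
that turns this shift into a spin.

\section{Proofs}

\paragraph{A.1\quad A tie that shifts the rewards.}
Read indices modulo $T\ge2$. All calls have the same tool name and the same $98$ keys. Reference call
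$q_j$, for $0\le j<T$, has the value $j$ in every key.

\begin{lemma}[Shift lemma]
\label{lem:shift}
Let $w\in\{1,\dots,49\}^T$ and $\emptyset\ne D\subseteq\{0,1\}$. Let the call $p_t$ at turn $t$ hold
the value $t+d \bmod T$ in exactly $w_{t+d}$ keys, for each $d\in D$, and the value $-1$ in all
remaining keys. Then the exact optima are precisely the shifts $p_t\mapsto q_{t+d}$ with $d\in D$.
Shift $d$ pays $(2+w_{t+d})/100$ at turn $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:sim}, the similarity of $p_t$ and $q_j$ is $(2+w_j)/100$ if $j-t\in D$, and $2/100$
otherwise. So an assignment has total at most $\sum_j(2+w_j)/100$, with equality exactly when every
$q_j$ is matched to some $p_t$ with $j-t\in D$. The listed shifts do this. No other assignment does:
once some $p_t$ takes $q_{t+1}$, the call $p_{t+1}$ must take $q_{t+2}$, and so on around the cycle.
\end{proof}

\paragraph{A.2\quad The Ising compiler.}
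\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Construction.}
Let $P^{-}=(0,9,-19,10)$ and $P^{+}=(9,-19,10,0)$, indexed from $0$. Then
\begin{equation}
\sum_u P^{\pm}_u=0,\qquad
\sum_u\gamma^uP^{\pm}_u=0,\qquad
P^{\pm}_2+\gamma P^{\pm}_3=\pm10 .
\label{eq:pulse}
\end{equation}
Let $M=|E|\ge1$, and divide $T=4M$ turns into consecutive blocks of four, one per
edge.\footnote{If edgeless graphs are admitted, use one block with no endpoints. Then $g_G$ is
constant, as (d) requires.} For a vertex, let $z\in\mathbb Z^T$ equal $P^-$ on the blocks of its
incident edges and zero elsewhere. For the anchors $\oplus$ and $\ominus$, let $z$ equal $P^-$ on
every block. Apply Lemma~\ref{lem:shift} with $w_t=30+z_t\in\{11,30,39,40\}$ and
\[
D=\{0,1\}\text{ for a vertex},\qquad D=\{1\}\text{ for }\oplus,\qquad D=\{0\}\text{ for }\ominus .
\]
At the third turn of each block, give $\oplus$ the score $+1$ and $\ominus$ the score $-1$. All other
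scores are zero. Label shift $d$ by the spin $y=2d-1$. This gives (a) and (c), using $O(mM)$ calls of
$O(\log m)$ bits each.

\emph{Returns.}
Every block of $z$ begins with $0$. The shift $z_t\mapsto z_{t+1}$ therefore turns each $P^-$ into
$P^+$ within its own block and leaves the zero blocks zero. So a trajectory with spin $\pm1$ earns
$0.32$ at every turn, plus $P^{\pm}/100$ on each block where it has a pulse.

By the first identity in \eqref{eq:pulse}, every total is $0.32\,T$. This proves (b) and gives
$\Std_\epsilon(R)=0$. Let $t$ be the third turn in the block of the edge $\{i,j\}$. By the second
identity, pulses in later blocks add nothing to $H_t$. By the third, listing $i,j,\oplus,\ominus$
first,
\[
H_t=\kappa_t\mathbf 1+\tfrac1{10}x,\qquad x=(y_i,y_j,1,-1,0,\dots,0)\in\mathbb R^{m+2},
\]
where $\kappa_t$ is the return of the constant reward $0.32$.

\emph{Ising form.}
By \eqref{eq:compiler}, this edge contributes
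\[
N_{t,\oplus}-N_{t,\ominus}=\frac{1}{s(x)+10\epsilon},
\qquad\text{where}\quad
(m+1)\,s(x)^2=4-\frac{(y_i+y_j)^2}{m+2}.
\]
Thus $s(x)=2/\sqrt{m+1}$ if the edge is cut, and $s(x)=2/\sqrt{m+2}$ if it is not. Put
$\alpha(v)=1/(2v^{-1/2}+10\epsilon)$ and $\Delta=\alpha(m+2)-\alpha(m+1)$. Adding the edges gives
\begin{equation}
g_G(y)=M\alpha(m+2)-\Delta\cut(y).
\label{eq:cut}
\end{equation}
For $v\ge1$ we have $\alpha'(v)=v^{-3/2}\alpha(v)^2\ge v^{-3/2}(2+10\epsilon)^{-2}$, so
$\Delta\ge(2+10\epsilon)^{-2}(m+2)^{-3/2}$. Since $\cut(y)=\sum_{\{i,j\}\in E}(1-y_iy_j)/2$,
parts (d) and (e) follow with $J_G=\Delta/2$ and $C_G=M\alpha(m+2)-M\Delta/2$.

\emph{Hardness.}
Given a MAX-CUT instance $(G,k)$, put
\[
\tau^\star=(k-\tfrac12)\,\alpha(m+1)+(M-k+\tfrac12)\,\alpha(m+2),
\qquad
\eta=\frac{1}{4(2+10\epsilon)^2(m+2)^2}\le\frac\Delta4 .
\]
By \eqref{eq:cut}, $\lambda-\tau^\star=\Delta\,(k-\tfrac12-\MaxCut(G))$. As a function of $\sqrt v$,
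the value $\alpha(v)=\sqrt v/(2+10\epsilon\sqrt v)$ is $\tfrac12$-Lipschitz. Computing the two square
roots to within $\eta/M$, which takes $O(\log m)$ bits, therefore gives a rational $\tau$ with
$|\tau-\tau^\star|\le\eta$. Then $\lambda\le\tau-\eta$ if $\MaxCut(G)\ge k$, and
$\lambda\ge\tau+\eta$ otherwise. This reduces MAX-CUT to the lower-support problem, and its complement
to universal threshold certification.
\end{proof}

\paragraph{A.3\quad The two extensions.}
\begin{proof}[Proof of Proposition~\ref{prop:ext}]
(i) Write $\gamma=a/b$ with integers $0\le a\le b$ and $b\ge1$. Take $P^-=(0,a,-a-b,b)$ and
$P^+=(a,-a-b,b,0)$. These satisfy \eqref{eq:pulse} with $\pm b$ in place of $\pm10$. Use weights
$w_t=3b+z_t\in[b,4b]$ and $L=10b-2\ge8b$ keys. The proof of Lemma~\ref{lem:shift} applies with
denominator $10b$. The returns at scored turns are again a common constant plus $x/10$, and the rest
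of A.2 is unchanged.

(ii) Add to $G$ a disjoint path $v_1v_2v_3$ and build the group of A.2, except that the new
trajectories use $D=\{1\},\{1\},\{0\}$ respectively. Then $v_1v_2$ is never cut and $v_2v_3$ is always
cut. Multiply the anchor scores in these two blocks by $-(M-k+\tfrac12)$ and $-(k-\tfrac12)$
respectively. The enlarged graph has $m+3$ vertices, so with $\Delta'=\alpha(m+5)-\alpha(m+4)$,
\begin{align*}
g(y)&=M\alpha(m+5)-\Delta'\cut(y)-(M-k+\tfrac12)\,\alpha(m+5)-(k-\tfrac12)\,\alpha(m+4)\\
&=\Delta'\,\bigl(k-\tfrac12-\cut(y)\bigr),
\end{align*}
where $\cut$ counts only edges of $G$. Every value has magnitude at least
$\Delta'/2=\Omega(m^{-3/2})$. The empty cut gives a positive value, and a negative value occurs exactly
when $\MaxCut(G)\ge k$. Hence $0\in\mathcal K$ if $\MaxCut(G)\ge k$, and otherwise $g>0$ for every
completion.
\end{proof}

\begin{thebibliography}{9}

\bibitem[\v{C}ern\'y and Hlad\'ik(2014)]{cerny2014}
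M.~\v{C}ern\'y and M.~Hlad\'ik.
The complexity of computation and approximation of the $t$-ratio over one-dimensional interval data.
\emph{Computational Statistics \& Data Analysis}, 80, 2014.

\bibitem[Ferson et~al.(2002)]{ferson2002}
S.~Ferson, L.~Ginzburg, V.~Kreinovich, L.~Longpr\'e, and M.~Aviles.
Computing variance for interval data is NP-hard.
\emph{SIGACT News}, 33(2):108--118, 2002.

\bibitem[Garey et~al.(1976)]{garey1976}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem[Kuhn(1955)]{kuhn1955}
H.~W. Kuhn.
The Hungarian method for the assignment problem.
\emph{Naval Research Logistics Quarterly}, 2:83--97, 1955.

\bibitem[Qu et~al.(2026)]{qu2026}
C.~Qu et~al.
MatchTIR: Fine-grained supervision for tool-integrated reasoning via bipartite matching. 2026.

\bibitem[Shao et~al.(2024)]{shao2024}
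Z.~Shao et~al.
DeepSeekMath: Pushing the limits of mathematical reasoning in open language models.
arXiv:2402.03300, 2024.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Z.~Zhang, A.~Hafez, and A.~Alanwar.
Cross-view correspondence is a measurement intervention: Two-sided validation for agent evaluation
and credit assignment. arXiv:2608.17713, 2026.

\end{thebibliography}
\end{document}
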